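# Exact Convergence of Nonlinear Temporal Difference Learning at Every Level of Irreversibility

Claude

*Autonomous unpublished manuscript*

***Abstract*— Neshaei Moghaddam and Gharesifard showed that the nonlinear temporal difference (TD) dynamics reaches a neighborhood of a parameter representing the true value function, provided that the chain is nearly reversible and a certain partial differential equation is solvable. For locally Lipschitz subanalytic approximators, which include all analytic models and ReLU networks, we remove both conditions and prove exact convergence. Every parameter representing the true value function is stable, and all nearby trajectories converge to such a parameter at a polynomial rate or faster. The Jacobian may have any rank, and the parameter need not be isolated. When it is isolated, we obtain the optimal rate, which does not depend on the irreversibility. The proof rests on a logarithmic version of Euler's identity that holds without homogeneity. Examples show that the conclusion fails for merely smooth approximators, and that convergent trajectories can have infinite length.**

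## I. Introduction

We study policy evaluation for a Markov reward process with $n$ states, an irreducible and aperiodic transition matrix $P$, stationary distribution $\mu$, and discount factor $\gamma\in(0,1)$. The true value function $V^*\in\mathbb R^n$ is approximated by a map $V:\mathbb R^m\to\mathbb R^n$. Averaging the TD(0) update gives

$$\dot\theta=-\nabla V(\theta)^\top A\,(V(\theta)-V^*),\tag{1}$$

where $A=\operatorname{diag}(\mu)(I-\gamma P)$. As in [13], write $A=S^\mu+h\Omega^\mu$, with $S^\mu$ symmetric positive definite, $\Omega^\mu$ skew-symmetric, and $h\ge0$ measuring irreversibility. We use no other property of $A$. Set

$$\lambda=\lambda_{\min}(S^\mu),\qquad \kappa=\|A\|/\lambda\ge1,\qquad \mathcal Z=\{\theta: V(\theta)=V^*\}.$$

The dynamics (1) converges for linear $V$, but can diverge for nonlinear $V$ [21]. When $h=0$, it is the gradient flow of $\mathcal E=\frac12\|V-V^*\|_{S^\mu}^2$ [15], and for analytic $V$ its bounded trajectories converge by Łojasiewicz's theorem [11].

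For $h>0$, the convergence results we know of impose additional structure: a well-conditioned tangent kernel [4], a nearly linear regime [1], [5], [20], a strictly stable Jacobian [8], or regularization [18]. For homogeneous $V$, Euler's identity is used in [4] to bound $\liminf_t\|V(\theta(t))\|$. That paper also raises the question of how much conditioning local convergence requires.

The closest work is [13]. There, (1) is written as $\dot\theta=-\mathscr S+\mathscr A$ with $\mathscr S=\nabla\mathcal E$, and the equation

$$[\mathscr S,\mathbf T^h]=\mathscr A\tag{2}$$

is assumed to have a solution. The main result, [13, Theorem 4.2], further assumes class $\mathcal K$ bounds on $\mathcal E$ and $|\nabla\mathcal E|^2$ around an equilibrium. These force the equilibrium to be an isolated point of $\mathcal Z$. The conclusion is that, for small $h$, trajectories eventually remain in a ball whose radius is determined by an $O(h^2)$ remainder.

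We prove that nearby trajectories converge exactly, for every $h$, without (2), and around every point of $\mathcal Z$ (Theorem 4.1). In particular, local convergence requires no conditioning. When $\nabla V$ is injective at the point this follows by linearization, so the substance of the result lies in the degenerate case.

*Standing assumption.* The map $V$ is locally Lipschitz and subanalytic [2]. This covers networks of any depth built from analytic or continuous piecewise polynomial activations. For nonsmooth $V$, let $\partial V(\theta)$ be the set of matrices whose rows are Clarke subgradients of the components of $V$. A *solution* is a maximal absolutely continuous curve that satisfies (1) almost everywhere, with $\nabla V(\theta)$ replaced by some $G\in\partial V(\theta)$. Solutions exist, and bounded ones are defined for all $t\ge0$. The published results that we use are collected in the Appendix.

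## II. TD(0) and a Logarithmic Euler Identity

Fix $\theta^*\in\mathbb R^m$, let $f=V-V(\theta^*)$, and let $Q$ be the closed ball of radius $1/2$ about $\theta^*$. If $f$ is homogeneous about $\theta^*$, its Jacobian maps the gradient of $\frac12|\theta-\theta^*|^2$ to a multiple of $f$. This is the mechanism behind [4]. We construct a substitute for this quadratic when $f$ is arbitrary. Write $\Lambda(u)=u\log|u|$, with $\Lambda(0)=0$.

**Proposition 2.1:** There are compact subanalytic sets $X^0\subset\dots\subset X^m=Q$, with $\theta^*\in X^0$, and a constant $C$ with the following property. Put $\Delta=1$ on $X^0$, put $\Delta(x)=\operatorname{dist}(x,X^{k-1})$ on $X^k\setminus X^{k-1}$, and let $\ell=1+\log(1/\Delta)$. For every $p\in Q$ there is $U\in C^1(\mathbb R^m)$ such that

$$\left|U(x)-\tfrac12|x-p|^2\log|x-p|\right|\le C\ell(p)\,|x-p|^2,\tag{3}$$

$$\left|G\nabla U(x)-\Lambda(f(x))\right|\le C\ell(p)\,|f(x)|\tag{4}$$

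for all $x\in Q$ and $G\in\partial V(x)$.

The leading term in (4) is parallel to $f$, so it does not interact with $\Omega^\mu$, and it dominates the error when $f$ is small. The proof uses four lemmas. In this section, all constants depend only on $V$ and $\theta^*$, and $f'(x;v)$ is the one-sided directional derivative.

### A. A decomposition of $Q$

Suppose that $Q$ is partitioned into finitely many subanalytic $C^1$ manifolds, called *pieces*, each contained in a manifold of Lemma 5.1. Let $T_x$ be the tangent space at $x$ of the piece containing $x$. Let $\Pi_x$ be the orthogonal projection onto $T_x$, and $\Pi_x^\perp=I-\Pi_x$. Then $Gv=f'(x;v)$ for all $v\in T_x$ and $G\in\partial V(x)$.

A vector field $Z$ on $Q$ is *$L$-admissible* if it is $L$-Lipschitz and

$$Z(y)\in T_y,\qquad |f'(y;Z(y))|\le L|f(y)|\qquad(y\in Q).$$

Admissibility constants add under sums. The next lemma adapts the Lipschitz stratifications of Mostowski and Parusiński; derivative bounds of this kind go back to [17]. These stratifications were brought to subgradient methods in [10] and [6], and the latter contains estimates akin to (5).

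**Lemma 2.2:** The partition can be chosen so that the following hold, where $X^k$ is the union of the pieces of dimension at most $k$.

1. Each $X^k$ is compact, $\theta^*\in X^0$, and $\overline M\setminus M\subset X^{k-1}$ for every $k$-dimensional piece $M$.
2. If $v\in T_x$ and $|v|\le\Delta(x)$, then $v=Z(x)$ for some $C$-admissible $Z$.
3. For $x,x'$ in the same piece and $y\in Q$,

$$\|\Pi_y^\perp\Pi_x\|\le C\frac{|x-y|}{\Delta(x)},\qquad |\Pi_x^\perp(x'-x)|\le C\frac{|x'-x|^2}{\Delta(x)}.\tag{5}$$

*Proof:* We descend from $X^m=Q$. Let $k\ge1$. Suppose that $X^k$ is compact, subanalytic, of dimension at most $k$, and contains $\theta^*$, and that $Q\setminus X^k$ is already divided into pieces.

Using Lemma 5.2, partition $X^k$ into graphs of bounded slope, each contained in a manifold of Lemma 5.1. Let $\Gamma_j$ be the graphs of dimension $k$. Identify $Q$ with $Q\times\{0\}\subset\mathbb R^{m+n}$. Apply Lemma 5.3 to $Q\cup\operatorname{graph}(f|_Q)$, compatibly with $Q$, the graph of $f|_Q$, the point $\theta^*$, the $\Gamma_j$, and the existing pieces. Denote its skeleta by $Y^j$.

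Choose a subanalytic map $\varpi$ sending each point of $Y^{k-1}$ to a nearest point of $X^k$. Let $X^{k-1}$ be the closure of the union of $\varpi(Y^{k-1})$, the graphs of dimension less than $k$, and the sets $\overline{\Gamma_j}\setminus\Gamma_j$. It has dimension less than $k$ and contains $\theta^*$. The $k$-dimensional pieces are the nonempty sets $\Gamma_j\setminus X^{k-1}$. At the end, each point of $X^0$ becomes a piece. This gives part 1, and parts 2 and 3 are trivial for $x\in X^0$.

Let $x\in\Gamma_j\setminus X^{k-1}$. Since $|x-\varpi(z)|\le2|x-z|$, we have $\operatorname{dist}(x,Y^{k-1})\ge\Delta(x)/2$. In particular, the stratum through $x$ is open in $\Gamma_j$. The field equal to $v$ at $x$ and to zero on $Y^{k-1}$ is $2$-Lipschitz. It therefore extends to a $C$-Lipschitz field $\hat Z$ tangent to all strata. Its restriction $Z_0$ to $Q$ is tangent to all pieces of dimension at least $k$.

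Write $\hat Z(y,f(y))=(v_1,v_2)$. Tangency to the graph gives $v_2=f'(y;v_1)$, and comparison with $\hat Z(y,0)$ gives

$$|v_1-Z_0(y)|+|v_2|\le C|f(y)|.$$

Since $f'(y;\cdot)$ is uniformly Lipschitz, $|f'(y;Z_0(y))|\le C|f(y)|$. Now put

$$Z(y)=\left(1-|y-x|/\Delta(x)\right)_+Z_0(y).$$

This field vanishes on $X^{k-1}$, and it is $C$-Lipschitz because $|Z_0|\le C\Delta(x)$ on the support of the cutoff. This proves part 2.

The first bound in (5) follows from $\Pi_y^\perp v=\Pi_y^\perp(Z(x)-Z(y))$. For the second, we may assume $|x'-x|\le c\Delta(x)$ with $c$ small. The piece is a graph of bounded slope with frontier in $X^{k-1}$, so the segment between the base points of $x$ and $x'$ lies in its domain. The segment lifts to a path in the piece of length at most $C|x'-x|$. At a point $y$ of this path, equality of dimensions gives $\|\Pi_x^\perp\Pi_y\|=\|\Pi_y^\perp\Pi_x\|\le C|x'-x|/\Delta(x)$. Integrating along the path finishes the proof. ■

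Fix this partition, and let $N$ be the number of pieces.

### B. Logarithmic velocities

We first find vectors with the behavior required in (4) at finitely many points.

**Lemma 2.3:** There is $C_0$ such that every set $E\subset Q$ of at most $N+m+2$ points carries vectors $D(x)\in T_x$ satisfying, for all $x,y\in E$,

$$\begin{aligned}|D(x)-D(y)-\Lambda(x-y)|&\le C_0|x-y|,\\ |f'(x;D(x))-\Lambda(f(x))|&\le C_0|f(x)|.\end{aligned}\tag{6}$$

*Proof:* There are finitely many ways to assign the points $x_a$ to pieces, so fix one. The tuples $(x_a,\ x_a-x_b,\ f(x_a))_{a,b}$ form a bounded subanalytic set, which is a finite union of locally closed subanalytic sets. Let $\Gamma$ be one of these.

Lemma 5.4 gives an analytic map $\varphi$ from a compact manifold onto $\overline\Gamma$. Cover the manifold by finitely many relatively compact charts in which each component $\varphi_j$ is either zero or a monomial times a function that is analytic and nonvanishing on the closure of the chart.

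Given $\varphi(z)\in\Gamma$, consider the curve $z_k(s)=z_k|z_k|^s$, with zero coordinates kept at zero. Its image stays in $\Gamma$ for small $|s|$, since $\Gamma$ is open in $\overline\Gamma$. At $s=0$ its velocity is bounded, and every monomial $u$ has derivative $u\log|u|$. Hence

$$\tfrac{d}{ds}\big|_{s=0}\varphi_j(z(s))=\varphi_j\log|\varphi_j|+O(|\varphi_j|).$$

For any vector $u$, we have $\big|u_j\log(|u_j|/|u|)\big|\le|u|$. Thus the velocities $D(x_a)$ of the blocks $x_a$ satisfy (6). ■

We call any such $D$ a *logarithmic velocity*. Now fix $p\in Q$ and abbreviate $\ell=\ell(p)$. Put $p_0=p$. While $p_j\in X^k\setminus X^{k-1}$ with $k\ge1$, let $p_{j+1}$ be a nearest point of $X^{k-1}$. This produces a set $E(p)$ of at most $m+1$ points, the last of which lies in $X^0$.

**Lemma 2.4:** If $D$ is a logarithmic velocity on a set containing $E(p)$, then $D(p)=Z(p)$ for some $C\ell$-admissible $Z$.

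*Proof:* Let $s=\Delta(p)$. By downward induction on $j$, we find a $C\ell$-admissible $Z$ with $|D(p_j)-Z(p_j)|\le C\ell s$. At the last point $D=0$, and we take $Z=0$.

For the step, let $\sigma=|p_j-p_{j+1}|=\Delta(p_j)\le1$. Since $\sigma(1+\log(1/\sigma))\le\ell\max(\sigma,s)$, (6) shows that the field chosen for $p_{j+1}$ satisfies

$$|D(p_j)-Z(p_j)|\le C\ell\max(\sigma,s).$$

If $\sigma<s$, keep this field. If $\sigma\ge s$, part 2 of Lemma 2.2 supplies a $C\ell$-admissible correction that makes the difference zero. The second case applies at $j=0$. ■

### C. Construction of the potential

Let $M_0=\{p\}$. List the pieces as $M_1,M_2,\dots$ in order of nondecreasing dimension, after removing $p$ and discarding an empty set if one arises. The sets $F_i=M_0\cup\dots\cup M_i$ are closed. Write $d_i=\operatorname{dist}(\cdot,F_i)$.

From now on we set $\Pi_p=0$, leaving $T_p$ unchanged. For $x\in M_i$ with $i\ge1$, we have $d_{i-1}(x)\le\min(\Delta(x),|x-p|)$. Hence (5) remains true with $d_{i-1}(x)$ in place of $\Delta(x)$.

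We say that a vector field $H$ has *weight* $g$ with constant $L$ if, for all distinct $x,y\in Q$ and $\sigma=|x-y|$, the remainder

$$R=H(x)-H(y)-g(y,\sigma)(x-y)$$

satisfies $|\Pi_y^\perp R|\le L\sigma$, and also $|R|\le L\sigma$ whenever $\Pi_y(x-y)=0$. Weights add, and Lipschitz fields have weight zero.

We will use the elementary estimate

$$\Lambda(u)-\Lambda(v)=(u-v)\log(\sigma+|v|)+O(\sigma)\quad\text{if }|u-v|\le3\sigma.\tag{7}$$

To check it, rescale so that $\sigma+|v|=1$. For $\sigma\ge1/8$, use that $\Lambda$ is bounded on the ball of radius $3$. For $\sigma<1/8$, use that it is Lipschitz on $\{1/2\le|u|\le3\}$.

**Lemma 2.5:** For each $i\ge1$ there is $\psi_i\in C^1(\mathbb R^m)$ such that $|\psi_i|\le Cd_{i-1}^2$, $\nabla\psi_i=0$ on $F_i$, and $\nabla\psi_i$ has weight

$$\log\frac{\sigma+d_i(y)}{\sigma+d_{i-1}(y)}\tag{8}$$

with constant $C$.

*Proof:* Write $d=d_{i-1}$ and $\delta=\operatorname{dist}(\cdot,M_i)$, so that $d_i=\min(d,\delta)$. We start with Federer's argument for nearest points [7]. Let $x,y$ lie in the tube $\{\delta<2\epsilon d\}$, with $\epsilon$ small. Their nearest points $\pi x,\pi y$ in $\overline{M_i}$ belong to $M_i$. For $w=\pi x-\pi y$,

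$$|w|^2=\langle w,x-y\rangle-\langle w,x-\pi x\rangle+\langle w,y-\pi y\rangle.$$

By (5), the last two terms are $O(\epsilon|w|^2)$. Fix $\epsilon$ so small that

$$|w|^2\le2\langle w,x-y\rangle.\tag{9}$$

Then $\pi$ is single-valued and $2$-Lipschitz on the tube. There $\delta^2/2$ is $C^1$, with $3$-Lipschitz gradient $\nu(x)=x-\pi x$.

By Lemma 5.5, there is a function $\rho$, smooth off $F_{i-1}$, with $cd\le\rho\le\epsilon d$, $|\nabla\rho|\le C$, and $\|\nabla^2\rho\|\le C/d$. On $\mathcal O=\{\delta<\rho\}$, put $u=\delta^2/\rho^2$ and

$$\psi_i=\tfrac14\delta^2(\log u+1-u),$$

and set $\psi_i=0$ elsewhere. On $\mathcal O$,

$$\nabla\psi_i=H+(1-u)\left(\nu-\tfrac12u\rho\nabla\rho\right),\qquad H=\nu\log(\delta/\rho).$$

The function $\psi_i$ and both summands tend to zero at $\partial\mathcal O$ and at $M_i$. Thus $\psi_i$ is $C^1$ and has the first two properties. Extend both summands by zero. The second is locally $C$-Lipschitz on $\mathcal O$, and hence globally $C$-Lipschitz. It remains to find the weight of $H$. Put $a=\sigma+\delta(y)$, and fix a small $\eta>0$.

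*Case 1: $a>\eta d(y)$.* Here (8) is bounded, so it suffices to show that $|H(x)-H(y)|\le C\sigma$. If $\sigma\ge\eta d(y)/4$, this follows from $|H|\le d$. Otherwise, $\delta\ge\eta d(y)/2$ on the segment $[x,y]$, and $\rho$ is comparable to $d(y)$ there. So $H$ is $C$-Lipschitz along the segment.

*Case 2: $a\le\eta d(y)$.* For small $\eta$, the segment lies in $\mathcal O$, and $\rho$ is comparable to $d(y)$ on it. Let $q=a/d(y)$. Then (8) equals $\log q+O(1)$. Applying (7) to $H=\Lambda(\nu)-\nu\log\rho$ gives

$$H(x)-H(y)=(x-y-w)\log q+O(\sigma).$$

The remainder is therefore $R=-w\log q+O(\sigma)$. By (5),

$$|\Pi_y^\perp w|\le|\Pi_{\pi y}^\perp w|+\|\Pi_y^\perp\Pi_{\pi y}\|\,|w|\le Cq|w|\le Cq\sigma.$$

If $\Pi_y(x-y)=0$, then (9) gives $|w|^2\le2\sigma|\Pi_y^\perp w|\le Cq\sigma|w|$, so $|w|\le Cq\sigma$. Since $q\log q$ is bounded, both conditions on $R$ hold. ■

*Proof of Proposition 2.1:* For $x\in M_i$ with $i\ge1$, choose a nearest point $\hat x\in F_{i-1}$, and let $E(x)=\{x\}\cup E(\hat x)$. This set has at most $N+m+1$ points. We construct $U_i\in C^1(\mathbb R^m)$ with three properties:

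- (a) $U_i$ satisfies (3).
- (b) $\nabla U_i$ has weight $\log(\sigma+d_i(y))$ with constant $C\ell$.
- (c) For every $x\in F_i$ and every logarithmic velocity $D$ on a set containing $E(x)$, there is a $C\ell$-admissible $Z$ with $\nabla U_i(x)=D(x)+Z(x)$.

Let $U_0=\frac12|x-p|^2\log|x-p|-\frac14|x-p|^2$, so that $\nabla U_0(x)=\Lambda(x-p)$. Then (a) is clear, (b) follows from (7), and (c) follows from Lemma 2.4.

Suppose that $U_{i-1}$ is given, and write $d=d_{i-1}$. Define $\zeta(x)=\Pi_x^\perp\nabla U_{i-1}(x)$ on $M_i$, and $\zeta=0$ on $F_{i-1}$. We will remove this normal component by subtracting a function with Lipschitz gradient.

Take $x,x'\in M_i$ and any logarithmic velocity $D$ on a set containing $E(x)\cup\{x'\}$. One exists by Lemma 2.3. Let $Z$ be given by (c) at $\hat x$, and put $\xi=\nabla U_{i-1}-D-Z$. Then $\xi(\hat x)=0$, and $\zeta=\Pi^\perp\xi$ at $x$ and at $x'$.

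We have $d(\hat x)=0$ and $\Pi_{\hat x}(x-\hat x)=0$. By (b) and (6), the increments of $\nabla U_{i-1}$ and of $D$ from $\hat x$ to $x$ both equal $\Lambda(x-\hat x)+O(\ell d(x))$. The logarithmic terms cancel, leaving

$$|\zeta(x)|\le|\xi(x)|\le C\ell\,d(x).\tag{10}$$

Next, for $\sigma=|x-x'|>0$, write

$$\zeta(x)-\zeta(x')=(\Pi_{x'}-\Pi_x)\xi(x)+\Pi_{x'}^\perp(\xi(x)-\xi(x')).$$

The first term is $O(\ell\sigma)$ by (5) and (10), because $\|\Pi_{x'}-\Pi_x\|=\|\Pi_{x'}^\perp\Pi_x\|$. By (b) and (6), the second term equals

$$\log\left(1+d(x')/\sigma\right)\Pi_{x'}^\perp(x-x')+O(\ell\sigma).$$

This is $O(\ell\sigma)$ by (5) and $\log(1+u)\le u$. Also, (5) and (10) give $|\langle\zeta(x),x'-x\rangle|\le C\ell\sigma^2$. If either point lies in $F_{i-1}$, the same two bounds follow from (10) alone. Thus, for all $x,x'\in F_i$,

$$|\zeta(x)-\zeta(x')|\le C\ell|x-x'|,\qquad|\langle\zeta(x),x'-x\rangle|\le C\ell|x-x'|^2.$$

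Lemma 5.5 now gives a function $\chi_i$ with $C\ell$-Lipschitz gradient such that $\chi_i=0$ and $\nabla\chi_i=\zeta$ on $F_i$. Define

$$U_i=U_{i-1}+\psi_i-\chi_i.$$

Property (a) holds because $d(x)\le|x-p|$ and both $\chi_i$ and $\nabla\chi_i$ vanish at $p$. Property (b) follows by adding weights. For (c), the gradient is unchanged on $F_{i-1}$, while for $x\in M_i$,

$$\nabla U_i(x)=D(x)+Z(x)+\Pi_x\xi(x).$$

By (10) and part 2 of Lemma 2.2, the last term is the value at $x$ of a $C\ell$-admissible field. This completes the induction.

Let $U$ be the last function constructed, for which $F_i=Q$. Then (a) is (3). Property (c) gives $G\nabla U(x)=f'(x;D(x))+f'(x;Z(x))$, and (4) follows from (6) and admissibility. ■

## III. Linear Case

The linear case provides the benchmark for our main estimate. If $V(\theta)=\Phi\theta$ and $\Phi\theta^*=V^*$, then differentiating $|\theta-\theta^*|^2$ along (1) gives the familiar identity

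$$|\theta(t)-\theta^*|^2+2\int_0^t\|V(\theta(s))-V^*\|_{S^\mu}^2\,ds=|\theta(0)-\theta^*|^2.\tag{11}$$

It holds for every $h$ and every rank of $\Phi$.

For nonlinear $V$, (11) fails even as an upper bound, and even arbitrarily close to $\theta^*$. Take $\theta=(x,y)$ and $f=V-V^*=(y-x^2,\,x^5)$. On the curve $y=\frac32x^2$, we have $\nabla V(\theta)\theta=-f+o(|f|)$ as $x\to0$, so the distance to $\theta^*=0$ initially increases. We show next that the bound is restored by a factor that tends to one.

## IV. Nonlinear Case

**Theorem 4.1:** Let $V$ be locally Lipschitz and subanalytic, and let $\theta^*\in\mathcal Z$. There is a constant $K$, depending only on $V$ and $\theta^*$, such that the following holds for every $S^\mu$, $\Omega^\mu$ and $h$, and every solution of (1) with

$$0<r_0:=|\theta(0)-\theta^*|\le e^{-K\kappa}.$$

1. The solution exists for all $t\ge0$, and

$$|\theta(t)-\theta^*|^2+2\int_0^t\|V(\theta(s))-V^*\|_{S^\mu}^2\,ds\le\left(1+\frac{K\kappa}{\log(1/r_0)}\right)r_0^2.\tag{12}$$

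2. It converges to a point $\theta_\infty\in\mathcal Z$, and $|\theta(t)-\theta_\infty|=O(t^{-\beta})$ for some $\beta>0$.

3. If $\theta^*$ is isolated in $\mathcal Z$, then $\theta_\infty=\theta^*$. More precisely, let $c>0$ and $\alpha\ge1$ satisfy

$$|V(\theta)-V(\theta^*)|\ge c|\theta-\theta^*|^\alpha\quad\text{for }|\theta-\theta^*|\le2e^{-K}.\tag{13}$$

Such constants exist, and

$$|\theta(t)-\theta^*|\le\begin{cases}C\,(\lambda t)^{-1/(2\alpha-2)},&\alpha>1,\\ C\,r_0\,e^{-\lambda t/C},&\alpha=1,\end{cases}$$

where $C$ depends only on $c$ and $\alpha$.

Moreover, part 2 holds for every solution that has a cluster point in $\mathcal Z$, wherever it starts.

*Proof:* *Part 1.* We prove a version with a movable center, which is needed in part 2. Let $p\in\mathcal Z$ with $|p-\theta^*|\le1/4$. Take $U$ from Proposition 2.1, and put $W=-U$, $r=|\theta-p|$, and $B=\kappa\ell(p)\ge1$. Since $f=V-V^*$ and $\langle f,Af\rangle=\|f\|_{S^\mu}^2$, (4) gives, almost everywhere while $\theta\in Q$,

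$$\dot W=\langle G\nabla U,Af\rangle\le-\left(\log(1/|f|)-CB\right)\|f\|_{S^\mu}^2.$$

Suppose that $L:=\log(1/r(0))\ge KB$. As long as $r\le2r(0)$, the solution lies in $Q$ and $|f|\le Cr(0)$. Together with (3), this yields a constant $C_1$ such that

$$\begin{gathered}\dot W\le-(L-C_1B)\|f\|_{S^\mu}^2,\qquad W\ge\tfrac12(L-C_1B)r^2,\\ W(\theta(0))\le\tfrac12(L+C_1B)r(0)^2.\end{gathered}$$

Taking $K\ge4C_1$ and integrating, we obtain

$$r(t)^2+2\int_0^t\|f\|_{S^\mu}^2\,ds\le\frac{L+C_1B}{L-C_1B}\,r(0)^2\le\left(1+\frac{KB}{L}\right)r(0)^2.\tag{14}$$

The right side is at most $2r(0)^2$. Hence $r$ never reaches $2r(0)$, and (14) holds for all $t\ge0$. If $r(0)=0$, the solution is constant by Grönwall's inequality. Choosing $p=\theta^*$, for which $\ell(p)=1$, gives (12).

*Part 2.* By (12), the solution is bounded and $\int_0^\infty|f|^2\,dt<\infty$. It therefore has a cluster point $\theta_\infty\in\mathcal Z$. From here on we use only the existence of this cluster point. Apply part 1 at $\theta_\infty$, starting from times $t_j$ with $\theta(t_j)\to\theta_\infty$. This shows that $\theta(t)\to\theta_\infty$ and that $|f|^2$ is integrable.

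For the rate, recenter the construction so that $\theta^*=\theta_\infty$. In this part, constants may depend on $A$. We claim that, for some $b>0$, every $\theta$ close enough to $\theta^*$ admits $p\in\mathcal Z\cap Q$ with

$$|\theta-p|\le C|f(\theta)|^b\qquad\text{and}\qquad|\theta-p|\le e^{-K\kappa\ell(p)}.\tag{15}$$

A nearest point of $\mathcal Z\cap Q$ satisfies the first inequality by Lemma 5.6. Suppose that $p\in X^k\setminus X^{k-1}$, with $k\ge1$, satisfies the first inequality but not the second. Then

$$\operatorname{dist}(p,X^{k-1})\le e\,|\theta-p|^{1/(K\kappa)}.$$

The set $\mathcal Z\cap X^{k-1}$ contains $\theta^*$. By Lemma 5.6, applied on $\mathcal Z\cap Q$, the distance from $p$ to this set is at most a constant times a positive power of $\operatorname{dist}(p,X^{k-1})$. We can thus replace $p$ by a point of $\mathcal Z\cap X^{k-1}$ and keep the first inequality, with new $C$ and $b$. After at most $m$ replacements, either the second inequality holds or $p\in X^0$. In the latter case $\ell(p)=1$, and the second inequality follows from the first for $\theta$ near $\theta^*$. This proves the claim.

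For large $s$, apply (14) from time $s$, with the point $p$ that (15) assigns to $\theta(s)$. It gives

$$|\theta(t)-\theta_\infty|\le C|f(\theta(s))|^b\qquad(t\ge s).$$

By integrability, some $s\in[t/2,t]$ satisfies $|f(\theta(s))|^2\le C/t$. This proves the rate with $\beta=b/2$.

*Part 3.* Enlarge $K$ so that $\theta^*$ is the only point of $\mathcal Z$ within distance $2e^{-K}$. Lemma 5.6 then gives (13). Let $r_j=2^{-j}r_0$, and let $t_j$ be the first time at which $|\theta-\theta^*|=r_j$. Applying (12) from $t_j$ shows that $|\theta(t)-\theta^*|\le\sqrt2\,r_j$ for $t\ge t_j$, and that

$$\lambda c^2r_{j+1}^{2\alpha}\,(t_{j+1}-t_j)\le r_j^2.$$

Summing gives $\lambda t_{j+1}\le Cr_j^{2-2\alpha}$ if $\alpha>1$, and $\lambda t_{j+1}\le C(j+1)$ if $\alpha=1$. The stated rates follow. ■

The exponent in part 3 is optimal. For an integer $\alpha>1$ and $V(\theta)=V^*+\theta^\alpha v$, the dynamics is $\dot\theta=-\alpha\|v\|_{S^\mu}^2\theta^{2\alpha-1}$, which attains it.

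In the nearly reversible regime of [13], exact convergence extends to every compact part of the basin of the gradient flow.

**Corollary 4.2:** Let $V$ be analytic, and fix $S^\mu$ and $\Omega^\mu$. Let $\Theta$ be a compact set from which every solution with $h=0$ converges to a point of $\mathcal Z$. Then the same holds for all sufficiently small $h$. If the limit for $h=0$ is always the same isolated point of $\mathcal Z$, that point is also the limit for small $h$.

*Proof:* For $h\le1$, $\kappa$ is bounded. Thus Theorem 4.1 applies on an open ball about each point of $\mathcal Z$ that does not depend on $h$. Each gradient trajectory from $\Theta$ enters the ball about its limit in finite time. By continuous dependence, so do the solutions with nearby initial conditions and small $h$. Compactness of $\Theta$ finishes the proof. ■

The same potential gives an ultimate bound when $V^*$ is only approximately representable, a case excluded by the hypotheses of [13, Theorem 4.2].

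**Proposition 4.3:** Suppose that the inequality in (13) holds near $\theta^*$, and let $\varepsilon=|V(\theta^*)-V^*|>0$. Put $\varrho=(2\kappa\varepsilon/c)^{1/\alpha}$. There is $K$, independent of $A$ and $V^*$, such that if $\varrho$ and $|\theta(0)-\theta^*|$ are at most $e^{-K\kappa}$, then $|\theta(t)-\theta^*|\le2\varrho$ for all large $t$.

*Proof:* Take $p=\theta^*$, $W=-U$, $r=|\theta-\theta^*|$, and $v=V^*-V(\theta^*)$. On the shell $\varrho\le r\le2e^{-K\kappa}$ we have $|f|\ge2\kappa|v|$, so $\langle f,A(f-v)\rangle\ge\lambda|f|^2/2$. For large $K$, (4) gives there

$$\dot W\le-\lambda\left(\tfrac12\log(1/|f|)-C\kappa\right)|f|^2\le-\lambda c^2\varrho^{2\alpha}.$$

By (3), $\max_{r=s}W<\min_{r=2s}W$ for all small $s$. Hence no solution passes from $r=s$ to $r=2s$ when $\varrho\le s\le e^{-K\kappa}$. A solution cannot remain in the shell forever, so it reaches $r\le\varrho$. It then stays in $r\le2\varrho$. ■

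We close with two examples, valid for every irreversible chain. Such a chain has $n\ge3$ and $\Omega^\mu\ne0$. The normal form of a skew-symmetric matrix provides $S^\mu$-orthonormal vectors $u_1,u_2,u_3$ with

$$\omega:=u_2^\top\Omega^\mu u_1>0,\qquad u_3^\top\Omega^\mu u_1=u_3^\top\Omega^\mu u_2=0.$$

**Example 4.4 (convergence without a gradient structure):** For $(x,y)\in\mathbb R\times\mathbb R^2$, let

$$V=V^*+x^2(y_1u_1+y_2u_2)+(|y|^2-x^4)u_3,$$

so that $\mathcal Z=\{0\}$. Let $\phi$ be the polar angle of $y$, and put $v=|y|^2/x^4$. Then (1) becomes

$$\dot x=-(4-2v)x^7,\qquad\dot v=2x^4v\left[1-2v+4x^2(2-v)\right],\qquad\dot\phi=-h\omega x^4.$$

The region $0<x<1/2$, $1/2\le v\le1$ is forward invariant. In it, $\frac{d}{dt}x^{-6}\in[12,18]$, and the speed is at least $|y||\dot\phi|\ge h\omega x^6/2$. So for every $h>0$, these trajectories converge with infinite length. Convergent gradient trajectories of analytic functions have finite length [11]. Hence no bi-Lipschitz change of coordinates turns this system into such a gradient flow.

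Equation (2) also has no $C^1$ solution near $0$. If it had one, averaging over the rotations of $y$ would give an equivariant solution $\mathbf T^h$. Its $y$-component would vanish on $y=0$, so $\tau=d\phi(\mathbf T^h)$ would be bounded near $0$. But (2) forces $\dot\tau=h\omega x^4$ along the gradient flow, and $\int^\infty x^4\,dt=\infty$ in the region above. Thus [13, Theorem 4.2] applies for no $h>0$, whereas Theorem 4.1 applies for all $h$.

**Example 4.5 (smoothness is not enough):** We adapt the spiral of [21]. For $\theta\in\mathbb R$, let

$$V(\theta)=V^*+e^{-1/\theta^2}(u_1\cos\phi+u_2\sin\phi),\qquad\phi=(2\theta^{-4}-4\theta^{-2})/\omega,$$

with $V(0)=V^*$. This map is $C^\infty$, and

$$\mathscr S=2\theta^{-3}e^{-2/\theta^2},\qquad\mathscr A=8h(\theta^{-5}-\theta^{-3})e^{-2/\theta^2}.$$

Equation (2) is solved by $\mathbf T^h=-h\theta$. Near $0$, both $\mathcal E$ and $|\nabla\mathcal E|^2$ are class $\mathcal K$ functions of $|\theta|$. So all hypotheses of [13, Theorem 4.2] hold for small $h$. However,

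$$\dot\theta=\theta^{-5}e^{-2/\theta^2}\left(8h-(2+8h)\theta^2\right),$$

and the origin is repelling for every $h>0$. For general smooth approximators, the ultimate bound of [13] therefore cannot be improved to convergence to $\mathcal Z$.

## V. Summary & Conclusion

For locally Lipschitz subanalytic approximators, irreversibility does not destroy the local convergence of TD(0) to the true value function. The parameters converge at least polynomially fast, and the linear energy identity survives as an inequality, up to a factor tending to one. At an isolated solution, the optimal rate is independent of $h$. All of these statements follow from a logarithmic Euler identity that depends only on the approximator.

The constant $K$ is not explicit, and we do not know whether the radius $e^{-K\kappa}$ can be replaced by one that is polynomial in $1/\kappa$. We have also not treated the sampled algorithm.

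## Appendix

Besides the standard closure, dimension and selection properties of bounded subanalytic sets, we use the following results.

**Lemma 5.1 (projection formula [3]):** Let $V$ be locally Lipschitz and subanalytic. Every closed ball has a finite partition into subanalytic $C^1$ manifolds on which $V$ is $C^1$, such that $Gv=V'(x;v)$ whenever $G\in\partial V(x)$ and $v$ is tangent at $x$ to the manifold containing $x$.

**Lemma 5.2 (decomposition into graphs [9]):** Every bounded subanalytic set is a finite disjoint union of subanalytic manifolds, each of which is, after an orthogonal change of coordinates, the graph of a $C^1$ map with bounded derivative over an open subset of some $\mathbb R^k$.

**Lemma 5.3 (Lipschitz stratification [12], [17], [14]):** Let $Y$ be a compact subanalytic set, and fix finitely many subanalytic subsets, one of which is a point. There are a constant $C$ and a finite partition of $Y$ into subanalytic $C^1$ manifolds (strata) such that:

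1. Each given subset is a union of strata.
2. The union $Y^k$ of the strata of dimension at most $k$ is closed.
3. If $k\ge1$ and $Y^{k-1}\subset F\subset Y^k$, then every $L$-Lipschitz vector field on $F$ tangent to the strata extends to a $CL$-Lipschitz vector field on $Y$ tangent to the strata.

Part 3 is [16, Proposition 1.5], applied to successive skeleta.

**Lemma 5.4 (uniformization [2, Theorem 0.1 and Corollary 4.9]):** Every compact subanalytic subset of $\mathbb R^q$ is the image of a compact analytic manifold under an analytic map $\varphi$ with the following property. Near each point there are coordinates in which every component of $\varphi$ is either zero or a monomial times a nonvanishing analytic function.

**Lemma 5.5 (regularized distance and Whitney extension [19, Chapter VI]):** Let $F\subset\mathbb R^m$ be closed and nonempty, and let $d=\operatorname{dist}(\cdot,F)$. The following hold with constants depending only on $m$.

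1. There is a function $\rho$ comparable to $d$ and smooth off $F$, with $|\nabla\rho|\le C$ and $\|\nabla^2\rho\|\le C/d$.
2. Suppose that $\zeta:F\to\mathbb R^m$ is bounded by $L$, is $L$-Lipschitz, and satisfies $|\langle\zeta(x),y-x\rangle|\le L|y-x|^2$ for all $x,y\in F$. Then there is $\chi\in C^1(\mathbb R^m)$ with $CL$-Lipschitz gradient such that $\chi=0$ and $\nabla\chi=\zeta$ on $F$.

**Lemma 5.6 (Łojasiewicz inequality [2, Theorem 6.4]):** Let $g_1,g_2$ be continuous subanalytic functions on a compact subanalytic set, with $g_1^{-1}(0)\subset g_2^{-1}(0)$. Then $|g_2|\le C|g_1|^b$ for some $C>0$ and $b\in(0,1]$.
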